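# TIGHT SOLUTION-DEPENDENT BOUNDS FOR A FIXED-UPDATE FULL NT-STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Kheirfam's self-regular full NT-step infeasible interior-point algorithm for semidefinite optimization, started at any multiple $\xi I$ of the identity, with a fixed barrier update parameter $\theta\le 1/2$. For an optimal pair $(X^*,S^*)$ with zero duality gap, let $\beta=\|((X^*+S^*)/\xi)^{1/2}-I\|_F^2$. For a suitable $\theta$, the algorithm needs $O((\sqrt n+\beta)\log(1/\epsilon))$ iterations, whether or not the starting point dominates the solution. A change of one coefficient replaces $\sqrt n+\beta$ by the dimension-free factor $1+\beta$. Both bounds are tight for every complementary pair with $X^*\ne0\ne S^*$: on some problem with this solution and one constraint, no $\theta\le1/2$ improves them by more than an absolute constant when $\epsilon$ is small.

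2020 *Mathematics subject classification*: primary 90C51; secondary 90C22.

*Keywords and phrases*: semidefinite optimization, infeasible interior-point method, lower bound, starting point, self-regular.

## 1. Introduction

Infeasible interior-point methods (IIPMs) reduce the residuals and the duality gap together. Roos [12] designed an IIPM for linear optimization (LO) that takes only full steps, and Mansouri and Roos [9] extended it to semidefinite optimization (SDO) with Nesterov–Todd (NT) steps. Kheirfam [6] derived the feasibility step from a self-regular function, as Liu and Chen [8] had done for LO. These methods need $O(n\log(1/\epsilon))$ iterations if the starting point dominates an optimal solution. The factor $n$ and the domination hypothesis both remain in later work [4, 13], including the recent unified analysis of Lee and Yun [7].

Roos conjectured a bound on a certain condition number that would have reduced $n$ to $\sqrt n$. Gu and Roos [5] refuted the conjecture, and theirs is the closest negative result to ours. For other algorithms, Freund [3] related the complexity to the distance between the starting point and the solution, and Potra and Sheng [11] obtained the factor $\sqrt n$ for nearly feasible starting points.

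Kheirfam writes the domination hypothesis as $\|X^*+S^*\|_\infty\le\xi$ and uses it as a bound on eigenvalues. In LO this is the same as a bound on entries, but in SDO the two can differ by a factor $n$. This leads us to ask which property of $X^*+S^*$ actually governs the algorithm. The answer is

$$\beta:=\sum_{i=1}^n\Big(\sqrt{\lambda_i(X^*+S^*)/\xi}-1\Big)^2, \tag{1.1}$$

the squared Bures–Wasserstein distance [1] from $(X^*+S^*)/\xi$ to $I$.

Theorem 4.4 replaces the factor $n$ by $\sqrt n+\beta$ for every $\xi>0$. The factor becomes $1+\beta$ if the feasibility step aims at the geometric mean of the old and new barrier parameters. Theorem 4.5 gives matching lower bounds for each prescribed pair of nonzero complementary matrices, at high accuracy, even if $\theta\le1/2$ is tuned to the problem. It follows that the order $n$ in [6] cannot be lowered, and that the hypothesis there can be relaxed to a bound on the mean eigenvalue but essentially no further.

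Whereas [5] bounds a quantity arising in the analysis, our examples make the algorithm itself break down. They do not cover rules that let $\theta$ grow again, nor other methods such as the self-dual embedding [14], which attains the factor $\sqrt n$.

## 2. Preliminaries

Let $A_1,\dots,A_m$ and $C$ be symmetric $n\times n$ matrices, with the $A_i$ linearly independent. We study the pair

$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{P}$$

$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

Throughout, $(X^*,y^*,S^*)$ is an optimal solution with $X^*S^*=0$. The starting point is $(\xi I,0,\xi I)$ for an arbitrary $\xi>0$. Its residuals are $(r_b^0)_i=b_i-\xi\,\mathbf{Tr}(A_i)$ and $R_c^0=C-\xi I$.

Let $\mathcal N$ be the space of symmetric matrices orthogonal to every $A_i$. For $0<\nu\le1$, a pair $X,S\succ0$ is *feasible at level $\nu$* if its residuals, for some $y$, are $\nu r_b^0$ and $\nu R_c^0$. Equivalently,

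$$X\in\bar X+\mathcal N,\quad S\in\bar S+\mathcal N^\perp,\qquad \bar X:=\nu\xi I+(1-\nu)X^*,\quad \bar S:=\nu\xi I+(1-\nu)S^*. \tag{2.1}$$

We put $\mu=\nu\xi^2$. Since $\bar X,\bar S\succ0$, exactly one such pair satisfies $XS=\mu I$ [2]. We call it the *center* and denote it by $(X_\nu,S_\nu)$.

Let $D\succ0$ be the NT scaling matrix, so that

$$V:=D^{-1}XD^{-1}/\sqrt\mu=DSD/\sqrt\mu .$$

A step $(\Delta X,\Delta S)$ is scaled to $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S=D\Delta SD/\sqrt\mu$. The self-regular proximity and its negative gradient are

$$\Phi(V)=\tfrac12\|V-V^{-1}\|_F^2,\qquad G:=-\nabla\Phi(V)=V^{-3}-V .$$

Fix $\kappa\in[0,1]$. The *feasibility step* is defined by

$$\begin{gathered}\Delta X\in-\theta\nu(\xi I-X^*)+\mathcal N,\qquad \Delta S\in-\theta\nu(\xi I-S^*)+\mathcal N^\perp,\\ D_X+D_S=(1-\kappa\theta)V^{-3}-V.\end{gathered}\tag{2.2}$$

The first line says that the residuals shrink by the factor $1-\theta$, so it requires no knowledge of the solution. The choice $\kappa=0$ gives the step of [6]. The choice $\kappa=1$ gives the same step computed with the barrier parameter $\sqrt{\mu\mu^+}$, where $\mu^+=(1-\theta)\mu$. This adapts an idea of Gu et al. [4], whose Newton feasibility step aims at $\mu^+$.

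A *centering step* is defined by $\Delta X\in\mathcal N$, $\Delta S\in\mathcal N^\perp$ and $D_X+D_S=V^{-1}-V$.

---

**Algorithm 1** (for $\kappa=0$, the algorithm of [6])

**Input:** $\epsilon>0$, $\ \xi>0$, $\ 0<\theta<1$, $\ 0<\tau\le2^{-1/4}$.

Set $(X,y,S):=(\xi I,0,\xi I)$, $\nu:=1$ and $\mu:=\xi^2$.

**While** $\max\{\mathbf{Tr}(XS),\nu\|r_b^0\|,\nu\|R_c^0\|_F\}\ge\epsilon$:

1. take the full feasibility step (2.2);
2. multiply $\nu$ and $\mu$ by $1-\theta$;
3. while $\frac12\|G\|_F^2\ge\tau$, take a full centering step.

---

A pass through 1–3 is a *main iteration*, and each step is an *inner iteration*. The algorithm *succeeds* if it terminates and all its iterates $X,S$ are positive definite. Each main iteration starts from an *admissible* pair, that is, one that is feasible at level $\nu$ and has $\frac12\|G\|_F^2\le\tau$. We write

$$K:=1+\beta+(1-\kappa)\sqrt n,\qquad L:=\log\frac{\max\{n\xi^2,\|r_b^0\|,\|R_c^0\|_F\}}{\epsilon},$$

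and assume that $L\ge0$.

Dividing $b$, $C$ and the iterates by $\xi$ affects only the stopping test. We therefore take $\xi=1$ until Section 4.3, so that $\mu=\nu$, and we put $Z=X^*+S^*$. The all-one vector is $\mathbf 1$, and $A\circ B=\frac12(AB+BA)$.

## 3. Technical results

We use two published facts, quoted in [6] as Lemmas 3.2 and 2.2.

**Lemma 3.1** [10]. (i) *If $Q\succ0$ and $M$ is skew-symmetric, then $\mathbf{Tr}((Q+M)^{-1})\le\mathbf{Tr}(Q^{-1})$.*

(ii) *If $\Phi(V)\le\sqrt2$, then a full centering step gives a positive definite pair with proximity at most $\Phi(V)^2/2$.*

The next lemma compares an iterate with the center.

**Lemma 3.2.** *Let $(X,S)$ be admissible at level $\nu$. Put $Y=D^{-1}X_\nu D^{-1}/\sqrt\nu$, so that $Y^{-1}=DS_\nu D/\sqrt\nu$.*

(i) *We have $0.78I\preceq V\preceq1.6I$ and $\|\log Y\|_F\le2/3$.*

(ii) *If $\tau\le1/16$, then $\|G\|_F\le0.354$, $\ 0.92I\preceq V\preceq1.11I$ and $\|\log Y\|_F\le0.11$.*

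*Proof.* The norm $\|G\|_F\le\sqrt{2\tau}$ is at most $1.3$ in case (i) and $0.354$ in case (ii). The bounds on $V$ follow because $v^{-3}-v$ is decreasing. Since

$$|v^{-3}-v|=|v-1|(1+v^{-1}+v^{-2}+v^{-3}),$$

the norm $\|V-I\|_F$ is at most $1.3/2.25$ and $0.354/3.44$, respectively. By (2.1), $(Y-V)\bullet(Y^{-1}-V)=0$, that is,

$$V\bullet(Y+Y^{-1}-2I)=\|V-I\|_F^2 .$$

As $(\log y)^2\le y+y^{-1}-2$, we obtain $\|\log Y\|_F\le\|V-I\|_F/\sqrt{\lambda_{\min}(V)}$. This gives both estimates. □

The orthogonality in (2.1) is normally used to bound $\mathbf{Tr}(X+S)$ by a multiple of $n$ [6, 9]. We keep the terms that are usually discarded and complete a square. The resulting estimate does not involve $n$.

**Lemma 3.3.** *Let $x_j$ and $s_j=\nu/x_j$ be the eigenvalues of $X_\nu$ and $S_\nu$, and let $h_j=\max\{x_j,s_j\}$. Then*

$$\|h-\mathbf 1\|\le(1-\nu)(3\beta+2).$$

*Proof.* Put $t=1-\nu$ and work in an orthonormal eigenbasis of $X_\nu$. The matrices $X^*$ and $S^*$ need not be diagonal in this basis. Define

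$$z_j=Z_{jj},\qquad g_j=\sqrt{z_j}-1,\qquad w_j=\sqrt{\nu+tz_j},\qquad \sigma=\|w-\mathbf 1\|^2 .$$

The function $(\sqrt z-1)^2$ is convex and vanishes at $1$. Hence Jensen's inequality gives $\|g\|^2\le\beta$ and $(w_j-1)^2\le tg_j^2$.

If $z_j\ge1$, then $0\le w_j-1\le t(z_j-1)/2=t(g_j+g_j^2/2)$. If $z_j<1$, then $0\le1-w_j\le t|g_j|$ by concavity of the square root. Therefore

$$\sigma\le t\beta,\qquad \sqrt\sigma\le t(\sqrt\beta+\beta/2).\tag{3.1}$$

We have $(X_\nu-\bar X)\bullet(S_\nu-\bar S)=0$ and $\bar X\bullet\bar S=\nu\sum_jw_j^2$. Since $\min\{x_j,s_j\}=\nu/h_j$,

$$\sum_j(1+w_j^2)=\sum_j\Big(x_j+s_j+\frac t\nu\big(x_jS^*_{jj}+s_jX^*_{jj}\big)\Big)\ge\sum_j\Big(h_j+\frac{w_j^2}{h_j}\Big).$$

Subtracting $2\sum_jw_j$ shows that the numbers $c_j=(h_j-w_j)^2/h_j$ have sum at most $\sigma$.

From $(h_j-w_j)^2\le c_j(w_j+|h_j-w_j|)$ we get $|h_j-w_j|\le c_j+\sqrt{c_jw_j}$. Also $\sqrt{w_j}\le(1+w_j)/2\le1+\sqrt\sigma/2$. Thus $\|h-w\|\le\frac32\sigma+\sqrt\sigma$, and (3.1) yields

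$$\|h-\mathbf 1\|\le\tfrac32\sigma+2\sqrt\sigma\le t\big(\tfrac52\beta+2\sqrt\beta\big)\le t(3\beta+2).\qquad\square$$

As a consequence, the residuals scaled at the center are close to two complementary projections.

**Lemma 3.4.** *For each $\nu\in(0,1]$ there are an orthogonal projection matrix $\Pi$ and symmetric matrices $E_1,E_2$ such that $\|E_1\|_F^2+\|E_2\|_F^2\le2(3\beta+2)^2$ and*

$$\nu(I-X^*)\in X_\nu^{1/2}(I-\Pi+E_1)X_\nu^{1/2}+\mathcal N,\qquad \nu(I-S^*)\in S_\nu^{1/2}(\Pi+E_2)S_\nu^{1/2}+\mathcal N^\perp .$$

*Proof.* For $\nu=1$, let $\Pi$ project onto the range of $X^*$, and take $E_1=\Pi-X^*$ and $E_2=I-\Pi-S^*$. Then

$$\|E_1\|_F^2+\|E_2\|_F^2=\|I-Z\|_F^2\le(\beta+2\sqrt\beta)^2\le(3\beta+2)^2 .$$

Now let $t=1-\nu>0$. By (2.1), $I-X_\nu\in t(I-X^*)+\mathcal N$. So, modulo $\mathcal N$, the matrix $\nu(I-X^*)$ equals

$$\frac\nu t(I-X_\nu)=X_\nu^{1/2}\,\frac{S_\nu-\nu I}{t}\,X_\nu^{1/2}.$$

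The dual relation is obtained in the same way. Let $\Pi$ project onto the eigenvectors with $x_j\ge s_j$, and put

$$E_1=(S_\nu-\nu I)/t-(I-\Pi),\qquad E_2=(X_\nu-\nu I)/t-\Pi .$$

On the $j$th eigenvector, these two matrices have the eigenvalues $(h_j-1)/t$ and $(\nu/h_j)(1-h_j)/t$, in some order. Since $\nu/h_j\le\sqrt\nu\le1$, Lemma 3.3 gives the bound. □

## 4. Analysis of the feasibility step

### 4.1. A safe value for θ

**Lemma 4.1.** *Let $\tau=1/16$ and $\theta\le1/(16K)$. From any admissible pair, the feasibility step gives a positive definite pair, whose proximity after the $\mu$-update is at most $2/3$.*

*Proof.* We first transfer Lemma 3.4 to the current scaling. By polar decomposition, $\nu^{-1/4}D^{-1}X_\nu^{1/2}=Y^{1/2}O$ with $O$ orthogonal. Taking the inverse transpose gives $\nu^{-1/4}DS_\nu^{1/2}=Y^{-1/2}O$. Conjugate $\Pi,E_1,E_2$ by $O$, keeping their names, and define $F_1,F_2$ by

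$$Y^{1/2}(I-\Pi+E_1)Y^{1/2}=I-\Pi+F_1,\qquad Y^{-1/2}(\Pi+E_2)Y^{-1/2}=\Pi+F_2 .$$

With $\hat{\mathcal N}=D^{-1}\mathcal ND^{-1}$, the first line of (2.2) becomes

$$D_X\in-\theta(I-\Pi+F_1)+\hat{\mathcal N},\qquad D_S\in-\theta(\Pi+F_2)+\hat{\mathcal N}^\perp .\tag{4.1}$$

Let $\eta=\|\log Y\|_F$, so that $e^\eta\le1.12$ by Lemma 3.2. The exponential series gives $\|Y^{\pm1/2}-I\|_F\le e^{\eta/2}-1$. Hence every orthogonal projection matrix $B$ satisfies

$$\|Y^{\pm1/2}BY^{\pm1/2}-B\|_F\le(e^{\eta/2}-1)(e^{\eta/2}+1)\le0.12 .$$

It follows that

$$(\|F_1\|_F^2+\|F_2\|_F^2)^{1/2}\le\sqrt2\,\big(1.12(3\beta+2)+0.12\big).\tag{4.2}$$

Next we remove the projections from the step. Put $U_X=D_X+\theta(I-\Pi)$ and $U_S=D_S+\theta\Pi$. Their sum is

$$R:=G+\theta(1-\kappa)I+\theta\kappa(I-V^{-3}).$$

Since $\|I-V^{-3}\|_F\le\|G\|_F$, we have $\|R\|_F\le0.354+\theta((1-\kappa)\sqrt n+0.354)$.

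Let $\mathcal P$ and $\mathcal Q$ be the orthogonal projections onto $\hat{\mathcal N}$ and $\hat{\mathcal N}^\perp$. By (4.1),

$$U_X=\mathcal PR+\theta F,\qquad U_S=\mathcal QR-\theta F,\qquad F:=\mathcal PF_2-\mathcal QF_1 .$$

The norm $\|F\|_F$ is at most the left-hand side of (4.2). Therefore

$$\omega:=(\|U_X\|_F^2+\|U_S\|_F^2)^{1/2}\le\|R\|_F+\sqrt2\,\theta\|F\|_F\le0.354+6.72\,\theta K\le0.78 .$$

Because $\Pi(I-\Pi)=0$ and $\theta\le1/16$,

$$\|D_X\circ D_S\|_F=\|U_X\circ U_S-\theta(I-\Pi)\circ U_S-\theta\,\Pi\circ U_X\|_F\le\tfrac12\omega^2+\sqrt2\,\theta\omega\le0.38 .$$

The new scaled iterates are $\hat X=V+D_X$ and $\hat S=V+D_S$. By (2.2),

$$\hat X\circ\hat S=(1-\kappa\theta)V^{-2}+D_X\circ D_S=:(1-\theta)(I+E).$$

The identity $|v^{-2}-1|=|v^{-3}-v|\,v/(1+v^2)$ gives $\|V^{-2}-I\|_F\le0.177$. Consequently,

$$\|E\|_F\le\frac{0.177+\theta(1-\kappa)\sqrt n+0.38}{1-\theta}\le\frac{5/8}{15/16}=\frac23 .$$

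In particular $\hat X\circ\hat S\succ0$. Also $W:=\hat X+\hat S=V+(1-\kappa\theta)V^{-3}\succ0$. If $u$ is an eigenvector of $\hat X$ with eigenvalue $\lambda$, then

$$\lambda\,u^TWu=u^T(\hat X^2+\hat X\circ\hat S)u>0 .$$

So $\hat X\succ0$, and likewise $\hat S\succ0$.

After the update, $V^2$ is similar to $\hat X\hat S/(1-\theta)$, whose symmetric part is $I+E$. By Lemma 3.1(i), the new proximity is at most

$$\tfrac12\mathbf{Tr}\big((I+E)+(I+E)^{-1}-2I\big)=\frac12\sum_i\frac{\lambda_i(E)^2}{1+\lambda_i(E)}\le\frac23 .\qquad\square$$

### 4.2. Upper bounds for θ

Now let $X^*$ and $S^*$ be any nonzero positive semidefinite matrices with $X^*S^*=0$. After an orthogonal change of basis they are diagonal, with diagonals $x^*$ and $s^*$. Put $z=x^*+s^*$, and number the coordinates so that

$$x_1^*>0,\qquad s_1^*=0,\qquad s_2^*=\max_is_i^*>0 .$$

For a nonzero vector $a$, consider the problem with data

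$$m=1,\qquad A_1=\mathrm{Diag}(a),\qquad b=a^Tx^*,\qquad C=S^*. \tag{4.3}$$

It has the optimal solution $(X^*,0,S^*)$. We make two choices of $a$, neither of which depends on $\theta$ or $\tau$.

In the first, two dual constraints exchange roles at a certain level $\nu_*$. The remaining coordinates push the center so close to the corner between them that only short steps can pass it.

**Lemma 4.2.** *There are $\nu_*\in(0,1/2]$ and a vector $a$ with $a_1>0$ such that the following holds for (4.3). If $\theta\le1/2$ and Algorithm 1 reaches a level below $\nu_*/2$ with all iterates positive definite, then $\theta\beta\le172$.*

*Proof.* We may assume that $\beta>3$. Let $\bar x_i(\nu)$ and $\bar s_i(\nu)$ be the diagonal entries of $\bar X$ and $\bar S$, and let $w_i(\nu)=\sqrt{\nu+(1-\nu)z_i}$. Then $\bar x_i\bar s_i=\nu w_i^2$. For a small $\nu_*$ to be fixed below, put $w_i^*=w_i(\nu_*)$ and

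$$\alpha_1=\alpha_2=1,\qquad \alpha_i=1-1/w_i^*\quad(i\ge3),\qquad a_i=\alpha_i\,\bar s_i(\nu_*).$$

Every dual feasible matrix at level $\nu=u\nu_*$ has the form $\bar S-yA_1$. Its diagonal entries are

$$\bar s_i(\nu_*)\,(r_i-y\alpha_i),\qquad r_i:=\frac{\bar s_i(\nu)}{\bar s_i(\nu_*)}=u+(1-u)\chi_i,\qquad \chi_i:=\frac{s_i^*}{\bar s_i(\nu_*)}. \tag{4.4}$$

Since $\chi_i$ increases with $s_i^*$, we have $0=\chi_1\le\chi_i\le\chi_2$. So every $r_i$ lies between $r_1$ and $r_2$, and positivity of the first two entries gives $y<\min\{r_1,r_2\}\le r_i$.

We first locate the center for $1/2\le u\le2$. Let $y$ be its dual variable. Dividing $A_1\bullet X_\nu=A_1\bullet\bar X$ by $\nu$ gives

$$\sum_i\frac{\alpha_i}{r_i-y\alpha_i}=\sum_i\frac{\alpha_iw_i(\nu)^2}{r_i}.$$

For $i\ge3$, the denominator of $\alpha_i/(r_i-\zeta\alpha_i)$ is positive at $\zeta=y$ and at $\zeta=r_i$. The fraction is therefore nondecreasing on $[y,r_i]$, and its value at $r_i$ is $(w_i^*-1)/r_i$. Hence

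$$\frac1{r_1-y}+\frac1{r_2-y}\ge\sum_{i=1}^2\frac{w_i(\nu)^2}{r_i}+\sum_{i\ge3}\frac{w_i^*-1}{r_i}\Big(\frac{w_i(\nu)^2}{w_i^*}-1\Big).\tag{4.5}$$

Let $\nu_*\to0$. Uniformly for $u\in[1/2,2]$, both $w_i^*$ and $w_i(\nu)^2/w_i^*$ tend to $\sqrt{z_i}$. This includes the case $z_i=0$, where they equal $\sqrt{\nu_*}$ and $u\sqrt{\nu_*}$. Each $r_i$ either equals $u$ or tends uniformly to $1$. So the right-hand side of (4.5) has a uniform limit that is at least

$$\frac12\Big(z_1+z_2+\sum_{i\ge3}(\sqrt{z_i}-1)^2\Big)\ge\frac{\beta-2}2 .$$

Also $\chi_2\to1$. Fix $\nu_*$ so small that $\chi_2\ge0.99$ and the right-hand side of (4.5) is at least $(\beta-3)/2$ for all these $u$. Then $\min\{r_1,r_2\}-y\le d:=4/(\beta-3)$. Since $r_2-r_1=\chi_2(1-u)$,

$$(S_\nu)_{22}/a_2=r_2-y\le d+\chi_2\max\{1-u,0\}\qquad(1/2\le u\le2).\tag{4.6}$$

Now consider a feasibility step from an admissible pair at level $u\nu_*$, where $1/2\le u\le 2$, to a positive definite pair $(X^f,S^f)$ at level $u'\nu_*$. As $V+D_X\succ0$, (2.2) and Lemma 3.2(i) give

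$$V+D_S\prec2V+D_X+D_S\preceq V+V^{-3}\preceq3I\preceq6Y^{-1}.$$

Thus $S^f\preceq6S_\nu$. On the other hand, (4.4) and $S^f_{11}>0$ imply $S^f_{22}/a_2>\chi_2(1-u')$. With (4.6), this yields

$$\chi_2(1-u')\le6\big(d+\chi_2\max\{1-u,0\}\big).\tag{4.7}$$

The algorithm visits consecutive levels $u_0\nu_*$, $u_1\nu_*$, $u_2\nu_*$ with $u_0\ge1>u_1$. Since $\theta\le1/2$, both $u_0$ and $u_1$ lie in $[1/2,2]$. Applying (4.7) twice gives $\chi_2(1-u_1)\le6d$ and then $\chi_2(1-u_2)\le42d$. Finally, $1-u_2=1-(1-\theta)u_1\ge\theta$. Hence $\theta(\beta-3)\le168/0.99<170$, and the claim follows. □

The second choice accounts for the term $(1-\kappa)\sqrt n$.

**Lemma 4.3.** *Let $q=(2-\kappa)\mathbf 1-z$. There is a vector $a$ with $a_1>0$ such that the following holds for (4.3). If $\theta\le1/2$ and the first feasibility step gives a positive definite pair, then $\theta\|q\|\le3$.*

*Proof.* We may assume that $q\ne0$. Let $e_1$ be the first coordinate vector. Take the unit vector $a$ in the direction $e_1\pm q/\|q\|$, with the sign chosen so that $\pm q_1\ge0$. Then

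$$a_1|a^Tq|=\tfrac12(\|q\|+|q_1|)\ge\tfrac12\|q\| .$$

In the first iteration $D=V=I$, and the solution of (2.2) is

$$D_S=-\theta(I-S^*)+\theta(a^Tq)A_1,\qquad D_X=-\kappa\theta I-D_S .$$

If $I+D_X$ and $I+D_S$ are positive definite, then $(D_S)_{11}=-\theta+\theta a_1a^Tq$ lies in $(-1,1)$. Hence $\theta\|q\|/2<1+\theta\le3/2$. □

### 4.3. Complexity analysis

We return to an arbitrary $\xi>0$. Recall that $K=1+\beta+(1-\kappa)\sqrt n$, with $\beta$ as in (1.1).

**Theorem 4.4.** *Let $(X^*,y^*,S^*)$ be any optimal solution of* (P) *and* (D) *with $X^*S^*=0$. For every $\xi>0$ and $\kappa\in[0,1]$, Algorithm 1 with $\tau=1/16$ and $\theta=1/(16K)$ succeeds within*

$$64K(L+1)$$

*inner iterations.*

*Proof.* By Lemma 4.1, each feasibility step keeps the iterates positive definite and leaves $\Phi\le2/3$. By Lemma 3.1(ii), three centering steps reduce $\Phi$ below $1/3000$. At that point the eigenvalues $v_i$ of $V$ exceed $0.98$, so

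$$\tfrac12\|G\|_F^2=\tfrac12\sum_i(1+v_i^{-2})^2(v_i-v_i^{-1})^2\le5\Phi<\tau .$$

Thus a main iteration has at most four inner iterations.

After $k$ main iterations, $\nu\le e^{-k\theta}$, and $\mathbf{Tr}(XS)\le1.24\,n\nu\xi^2$ by Lemma 3.2(ii). The algorithm therefore stops after at most $(L+0.22)/\theta+1\le(L+1)/\theta$ main iterations. □

**Theorem 4.5.** *Let $\xi>0$ and $\kappa\in[0,1]$, and let $X^*,S^*$ be nonzero positive semidefinite matrices with $X^*S^*=0$. There are a problem with one constraint and optimal solution $(X^*,0,S^*)$, and a number $\epsilon_0>0$, with the following property. Whenever Algorithm 1 succeeds on this problem with $\epsilon\le\epsilon_0$, $\tau\le2^{-1/4}$ and $\theta\le1/2$, we have*

$$\theta\le200/K,$$

*and the number of main iterations is at least $K(L-1)/400$.*

*Proof.* Use the notation of Section 4.2 for the pair $(X^*/\xi,S^*/\xi)$. Of the problems in Lemmas 4.2 and 4.3, take the one that gives the smaller bound on $\theta$, and multiply its $b$ and $C$ by $\xi$. Let $\epsilon_0=\nu_*\xi^2/2$.

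By Lemma 3.2(i), admissible pairs satisfy

$$\mathbf{Tr}(XS)\ge0.6\,n\nu\xi^2 .\tag{4.8}$$

Since $n\ge2$, a successful run reaches a level below $\nu_*/2$. By our choice of problem, both $\theta\beta\le172$ and $\theta\|q\|\le3$ hold.

For every $i$ we have

$$1-\kappa\le|q_i|+2.5\,|\sqrt{z_i}-1| .$$

For $z_i\le2$ this follows from $1-\kappa=q_i+(z_i-1)$, and for $z_i>2$ the last term exceeds $1$. Hence $(1-\kappa)\sqrt n\le\|q\|+2.5\sqrt\beta$. As $\theta^2\beta\le86$,

$$\theta K\le\tfrac12+172+3+2.5\sqrt{86}<200 .$$

By (4.8), stopping after $k$ main iterations requires $0.6(1-\theta)^k<e^{-L}$. Since $-\log(1-\theta)\le2\theta$, we obtain $k\ge(L-1)/(2\theta)$, which gives the stated bound. □

The two theorems show how far the hypothesis and the order of the bound in [6, Theorem 4.7] can be improved.

**Corollary 4.6.** *Let $M=X^*+S^*$ and $T=\mathbf{Tr}(M)/\xi$.*

(i) *If $T\le n$, in particular if all entries of $M$ are at most $\xi$, then the bound of Theorem 4.4 is at most $256\,n(L+1)$.*

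(ii) *Under the assumptions of Theorem 4.5, its conclusions hold with $K$ replaced by*

$$\max\Big\{1,\ \ \frac T2-n,\ \ n-\frac{(\mathbf{Tr}\,M^{1/2})^2}{\mathbf{Tr}\,M}\Big\}.$$

*Proof.* From $z/2-1\le(\sqrt z-1)^2\le z+1$ we get $T/2-n\le\beta\le T+n$. This gives $K\le4n$ in (i), and the second term in (ii). The third term is the minimum over $\xi$ of

$$\beta=n-2\,\mathbf{Tr}(M^{1/2})/\sqrt\xi+\mathbf{Tr}(M)/\xi .\qquad\square$$

Thus, for nonzero $X^*$ and $S^*$, a factor of order $n$ can be guaranteed exactly when $\xi$ is at least a constant multiple of the mean eigenvalue of $M$.

The third term in (ii) does not involve $\xi$. For instance, if half the eigenvalues of $M$ are $1$ and half are $4$, then $K\ge n/10$ for every $\xi$, including those allowed in [6]. In the other direction, suppose that all but $k$ eigenvalues equal $\xi$ and the rest are at most $4\xi$. Then $\beta\le k$, and with $\kappa=1$ at most $64(k+1)(L+1)$ iterations suffice, whatever $n$ and the constraints are.

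**Remark 4.7.** The value of $\beta$ need not be known. Take $\tau=1/16$ and start with $\theta=1/2$. Whenever a feasibility step violates the conclusion of Lemma 4.1, discard it and halve $\theta$. Then $\theta$ never falls below $1/(32K)$. So at most $\log_2(16K)$ steps are discarded and at most $128K(L+1)$ are taken.

The proofs of Lemmas 4.2 and 4.3 also apply to any nonincreasing sequence of updates that are at most $1/2$. They bound one of its terms, and hence all later ones. So on the problem of Theorem 4.5, every such rule needs at least $K(L-L_0)/400$ main iterations, where $L_0=1+\log(2/\nu_*)$.

**Remark 4.8.** The lower bound does not rely on degeneracy. Suppose that $X^*$ has rank one and $S^*$ has rank $n-1$. Since $a_1>0$, problem (4.3) and its dual are then strictly feasible and have a unique, strictly complementary solution.

Some restriction on the pair is nevertheless needed in Theorem 4.5. If $X^*=S^*=0$, then $\beta=n$, but (4.1) holds with $\Pi=0$, $F_1=V-I$ and $F_2=V$. The proof of Lemma 4.1 then allows $\theta$ of order $1/\sqrt n$.
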